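# An optimal simulation size for MCEM and related algorithms in hidden Markov random fields, independent of the image size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Peyrard (2001) studied the increase of the likelihood along the Monte Carlo EM (MCEM) and Generalized Simulated Field (GSF) algorithms, when the number of simulations exceeds an unspecified random threshold. Later results rely on the mixing of the sampler, which can take a time exponential in the side of the image. We show that mixing is not needed. Consider a field on a finite subset of $\mathbb Z^d$, $d\ge2$, with known bounded interactions of finite range, and observation log-densities that are Lipschitz in a bounded parameter. At any temperature and from any initial configuration, $\exp(O(\varepsilon^{1-d}))$ Gibbs sweeps give the EM ascent inequality up to $\varepsilon$ per pixel, whatever the number of pixels. The failure probability is exponentially small in the number of site updates. This order is optimal in the worst case. With $T_q$ sweeps at iteration $q$, the expected total decrease of the log-likelihood per pixel is bounded uniformly over images and initial configurations, for every interaction strength, if and only if $\sum_q(\log(1+T_q))^{-1/(d-1)}<\infty$. For a family of bounded-degree graphs closed under induced subgraphs, a size-independent threshold exists at all temperatures if and only if the family is hyperfinite.

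**Key-words:** Hidden Markov random field, EM algorithm, Monte Carlo simulations, Gibbs sampler, relative entropy, metastability.

## 1 Introduction

We study the amount of simulation needed to estimate the parameters of a hidden Markov random field. The EM algorithm (Dempster, Laird and Rubin 1977) never decreases the likelihood, and its convergence theory (Wu 1983) rests on this fact. For a Markov field its E step cannot be computed. The MCEM algorithm of Wei and Tanner (1990) replaces that step by an average along a simulated chain, and monotonicity is lost.

Following Comer and Delp (2000), Peyrard (2001) considered MCEM and its variant GSF with a known spatial parameter. Her Theorem 4.1 asserts that an iteration does not decrease the likelihood once its simulation size exceeds some $T^*$, and that the log-likelihood therefore converges for some sequence of sizes. The threshold comes from the ergodic theorem. It is random, and it depends on the image and on the current parameter.

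Fort and Moulines (2003) proved almost sure convergence of a stabilized MCEM in curved exponential families, with deterministic sizes such as those satisfying $\sum_q1/T_q<\infty$. Neath (2013) reviews this work and that of Chan and Ledolter (1995). Forbes and Fort (2007) treated a Monte Carlo variational algorithm for hidden Markov fields. These results concern a fixed data set. The ascent of a single iteration was studied by Caffo, Jank and Jones (2005), using a normal approximation, and by Rabbat, Figueiredo and Nowak (2008), for importance sampling in a network model. Domke (2015) obtained complexity bounds for observed fields by restricting the parameter to a region of fast mixing.

All these analyses require the simulated expectations to be accurate. At low temperature the Gibbs sampler on a cube with $n$ sites can need $\exp(cn^{1-1/d})$ sweeps to mix (see Martinelli 1999). As Section 5 shows, no number of sweeps independent of $n$ makes the E step accurate.

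We prove that the ascent property holds nevertheless. Our assumptions are bounded finite-range interactions on $\mathbb Z^d$, a bounded parameter set and a Lipschitz condition. For a tolerance $\varepsilon$ per pixel, the threshold $T^*$ can then be taken deterministic and equal to $\exp(O(\varepsilon^{1-d}))$. It does not depend on the size of the image, the current parameter or the initial configuration. An Ising example gives a matching lower bound. We also determine which schedules bound the total loss of likelihood uniformly, and which families of graphs admit such a threshold. The lower bounds are worst-case statements over data and initial configurations.

The main tool says that, after a number of sweeps independent of $n$, the law of the sampler is at most $e^{\varepsilon n}$ times its target. This is a quantitative and pointwise form of the free energy argument of Holley (1971). Its relevance to EM is suggested by the free energy formulation of Neal and Hinton (1998). Liu et al. (2024) used entropy dissipation to obtain guarantees for slowly mixing chains in other problems, and our treatment of GSF is close in spirit to theirs.

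Section 2 describes the model and MCEM, and Section 3 places GSF in the same framework. The convergence results are proved in Section 4. Section 5 illustrates them on a hidden Ising model and proves their optimality.

## 2 MCEM algorithm for a hidden Markov random field

Let $S$ be a set of $n$ sites, carrying a neighborhood graph with degrees at most $\Delta$. We write $N[i]$ for the set formed by $i$ and its neighbors. The hidden field $\mathbf Z\in\{1,\dots,K\}^S$ has the known distribution
$$
P_G(\mathbf z)=W^{-1}e^{-H(\mathbf z)},\qquad H=\sum_cH_c,\qquad \sum_{c\ni i}\|H_c\|_\infty\le J\quad(i\in S).\tag{1}
$$
Here $c$ ranges over the cliques, $H_c$ depends only on $\mathbf z_c$, and $J\ge1$ is arbitrary.

Given $\mathbf Z$, the observations are independent with positive densities $g_i(y_i\mid z_i,\theta)$, where $\theta\in\Theta\subset\mathbb R^m$. The data $\mathbf y$ are fixed and need not come from the model. Set $\phi_i(k,\theta)=\log g_i(y_i\mid k,\theta)$. The log-likelihood per pixel and the conditional distribution of the field are
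$$
\ell(\theta)=\frac1n\log\sum_{\mathbf z}P_G(\mathbf z)e^{\sum_i\phi_i(z_i,\theta)},\qquad
\pi_\theta(\mathbf z)=P_G(\mathbf z)e^{\sum_i\phi_i(z_i,\theta)-n\ell(\theta)}.
$$
For an array $\mathbf p=(p_{i,k})$ whose rows are probability vectors, put
$$
R(\theta\mid\mathbf p)=\frac1n\sum_{i,k}p_{i,k}\,\phi_i(k,\theta).
$$

A *sweep* of the Gibbs sampler visits every site once, in an arbitrary fixed order, and redraws its value from its conditional distribution. Fix a compact set $\Theta_0\subset\Theta$, a point $\theta^{(0)}\in\Theta_0$ and integers $T_q\ge1$. Iteration $q$ of MCEM has two steps.

**(MC)-step.** Starting from $\mathbf z(q,0)$, run $T_q$ sweeps with target $\pi_{\theta^{(q-1)}}$. With $\mathbf z(q,t)$ the configuration after $t$ sweeps, set
$$
\hat p^{(q)}_{i,k}=\frac1{T_q}\sum_{t=1}^{T_q}\mathbf 1\{z_i(q,t)=k\}.\tag{2}
$$

**(M)-step.** Take for $\theta^{(q)}$ a maximizer of $R(\cdot\mid\hat{\mathbf p}^{(q)})$ on $\Theta_0$.

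The configuration $\mathbf z(q,0)$ may depend on the past in any way. Restarts, continued chains and burn-in periods are thus all covered.

## 3 Related algorithms

The GSF algorithm of Peyrard (2001) extends the Simulated Field algorithm of Celeux, Forbes and Peyrard (2003). It replaces (2) by
$$
\hat p^{(q)}_{i,k}=\frac1{T_q}\sum_{t=1}^{T_q}\pi_{\theta^{(q-1)}}\big(Z_i=k\mid \mathbf Z_{S\setminus\{i\}}=\mathbf z_{S\setminus\{i\}}(q,t)\big).\tag{3}
$$
The EM algorithm uses the exact marginals of $\pi_{\theta^{(q-1)}}$.

For each of these procedures, define the *gain* and the *defect* of iteration $q$ by
$$
G_q=R(\theta^{(q)}\mid\hat{\mathbf p}^{(q)})-R(\theta^{(q-1)}\mid\hat{\mathbf p}^{(q)}),
$$
$$
e_q=\sup_{\theta\in\Theta}\Big\{R(\theta\mid\hat{\mathbf p}^{(q)})-R(\theta^{(q-1)}\mid\hat{\mathbf p}^{(q)})-\ell(\theta)+\ell(\theta^{(q-1)})\Big\}.
$$
Both are nonnegative, and
$$
\ell(\theta^{(q)})-\ell(\theta^{(q-1)})\ge G_q-e_q.\tag{4}
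$$
For EM, Jensen's inequality gives $e_q=0$. For MCEM and GSF we bound $e_q$ directly, without comparing $\hat{\mathbf p}^{(q)}$ to the exact marginals.

## 4 Theoretical results about MCEM and GSF

We first study the log-likelihood, and then draw the consequences for the estimate. Throughout, $\mathrm{KL}$ denotes relative entropy, and
$$
h(T)=\big(\log(1+T)\big)^{-1/(d-1)}.
$$

### 4.1 Convergence of the log-likelihood

**Theorem 4.1** *Assume (1) and the following two conditions.*

*(i) $S\subset\mathbb Z^d$ with $d\ge2$, and neighbors are at sup-distance at most $r$.*

*(ii) $\Theta$ is bounded, and $|\phi_i(k,\theta)-\phi_i(k,\theta')|\le\Lambda_i|\theta-\theta'|$ for all $i,k,\theta,\theta'$.*

*Put $\Lambda^2=n^{-1}\sum_i\Lambda_i^2$ and let $M\ge\max(1,\Lambda\operatorname{diam}\Theta)$. There are constants $C=C(d,r,J)$ and $C'=C'(d,r,J,m,M)$ such that, with*
$$
T^*(\varepsilon)=M^2\exp(C\varepsilon^{1-d}),
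$$
*both MCEM and GSF have the following properties.*

*(a) If $0<\varepsilon\le1$ and $T_q\ge T^*(\varepsilon)$, then*
$$
P\big(e_q>\varepsilon\mid\theta^{(q-1)},\mathbf z(q,0)\big)\le2\Big(\frac{18M}{\varepsilon}\Big)^m\exp\Big(-\frac{nT_q}{T^*(\varepsilon)}\Big).\tag{5}
$$
*Outside this event, $\ell(\theta^{(q)})\ge\ell(\theta^{(q-1)})+G_q-\varepsilon$.*

*(b) For every $T_q\ge1$, $\ \mathbb E\,e_q\le C'h(T_q)$.*

*(c) If $\sum_qh(T_q)<\infty$, then $\ell(\theta^{(q)})$ converges almost surely, and*
$$
\mathbb E\sum_q\big(\ell(\theta^{(q-1)})-\ell(\theta^{(q)})\big)_+\le C'\sum_qh(T_q).
$$

Under (i) we take $\Delta=(2r+1)^d$. The proof uses two lemmas, which are established at the end of this subsection. In both, $\pi\propto e^{-H}\lambda$, where $\lambda=\bigotimes_i\lambda_i$ is any positive product probability. Every $\pi_\theta$ has this form. We denote by $\Pi_i$ the kernel that redraws site $i$, and by $\mathsf P$ the kernel of one sweep.

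**Lemma 4.1** *Under (1) and (i), for every $\varepsilon\in(0,1]$ there is a positive integer $\tau(\varepsilon)\le\exp(C_0\varepsilon^{1-d})$, with $C_0=C_0(d,r,J)$, such that*
$$
\mathsf P^t(\mathbf x,\mathbf x')\le e^{\varepsilon n}\pi(\mathbf x')\qquad\text{for all }\mathbf x,\mathbf x'\text{ and all }t\ge\tau(\varepsilon).
$$

**Lemma 4.2** *Assume (1). Let $\psi_i$ be a function of $z_i$, with $\sum_i\|\psi_i\|_\infty^2\le nM^2$. Let $\mathbf z(t)$ be the configuration after $t$ sweeps from any starting point. If $T\ge4M/\varepsilon$, then*
$$
P\Big(\frac1{nT}\sum_{t=1}^T\sum_i(\Pi_i\psi_i-\psi_i)(\mathbf z(t))>\varepsilon\Big)\le\exp\Big(4Jn-\frac{\varepsilon^2nT}{128M^2(\Delta+1)^2}\Big).
$$

**Proof of Theorem 4.1.** Condition on $\theta=\theta^{(q-1)}$ and on $\mathbf z(q,0)$, and drop the index $q$. Put $\delta=\varepsilon/6$ and $\tau=\tau(\delta)$. Choose $C$ so large that, for all $\varepsilon\in(0,1]$,
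$$
T^*=T^*(\varepsilon)\ge\max\Big\{\frac{4M\tau}{\delta},\ \frac{128(4J+1)M^2(\Delta+1)^2}{\delta^2}\Big\}.
$$
Let $\Xi(\theta')$ be the expression in braces in the definition of the defect, evaluated at $\theta'$.

Consider MCEM first, and fix $\theta'\in\Theta$. Then
$$
\Xi(\theta')=\frac1T\sum_{t=1}^T\xi(\mathbf z(t)),\qquad \xi=\frac1n\log\frac{\pi_{\theta'}}{\pi_\theta}.
$$
By (ii), the functions $R(\cdot\mid\mathbf p)$ and $\ell$ are $\Lambda$-Lipschitz, so $|\xi|\le2M$. Since $\pi_\theta(e^{n\xi})=1$, Lemma 4.1 gives, for $t\ge\tau$,
$$
\mathbb E\big[e^{n(\xi(\mathbf z(t))-\delta)}\mid\mathbf z(0),\dots,\mathbf z(t-\tau)\big]\le1 .
$$
Split $\{\tau,\dots,T\}$ into its $\tau$ residue classes modulo $\tau$. By successive conditioning, the product of these exponentials over one class has expectation at most 1. Convexity of the exponential then yields
$$
\mathbb E\exp\Big(\frac n\tau\sum_{t=\tau}^T\big(\xi(\mathbf z(t))-\delta\big)\Big)\le1 .
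$$
The terms with $t<\tau$ contribute at most $2M\tau/T\le\delta$ to $\Xi(\theta')$. By Markov's inequality,
$$
P\big(\Xi(\theta')>3\delta\big)\le e^{-\delta nT/\tau}\le e^{-nT/T^*}.
$$

Replacing (2) by (3) adds to $\Xi(\theta')$ the average appearing in Lemma 4.2, with $\psi_i=\phi_i(\cdot,\theta')-\phi_i(\cdot,\theta)$. This average exceeds $\delta$ with probability at most
$$
\exp\big(4Jn-(4J+1)nT/T^*\big)\le e^{-nT/T^*}.
$$
Hence $P(\Xi(\theta')>4\delta)\le2e^{-nT/T^*}$ for both algorithms.

The function $\Xi$ is $2\Lambda$-Lipschitz. The set $\Theta$ contains a net of mesh $\delta\operatorname{diam}\Theta/M$ with at most $(3M/\delta)^m$ points. If $\Xi\le4\delta$ on this net, then $\Xi\le6\delta=\varepsilon$ on $\Theta$. A union bound proves (a).

For (b), note that $e_q\le2M$. This settles all values of $T$ below any fixed constant. For larger $T$, define $\varepsilon\le1$ by $T^*(\varepsilon)=\sqrt T$. This $\varepsilon$ is of order $h(T)$, and (a) gives
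$$
\mathbb E\,e_q\le\varepsilon+4M(18M/\varepsilon)^me^{-\sqrt T}\le C'h(T).
$$

The bound in (c) follows from (b) and (4). Moreover $\sum_qe_q<\infty$ almost surely. By (4), the sequence $\ell(\theta^{(q)})+\sum_{j\le q}e_j$ is then nondecreasing and bounded, so $\ell(\theta^{(q)})$ converges. $\square$

Before proving the lemmas, we comment on the statement.

First, some tolerance is unavoidable. If $\theta^{(q-1)}$ is the unique maximizer of $\ell$, any simulation error that moves the parameter lowers the likelihood. The exact monotonicity in Theorem 4.1 of Peyrard (2001) should therefore be read as a statement about points where the EM gain is positive. In our setting that statement follows from (a). Indeed, as $T_q\to\infty$ along one chain, $e_q\to0$ almost surely by the Borel–Cantelli lemma, while $G_q$ tends to the EM gain.

Secondly, neither unimodality nor identifiability is assumed. For Gaussian classes with bounded means and variances in a compact subset of $(0,\infty)$, we may take $\Lambda_i$ proportional to $1+y_i^2$. The data then enter $T^*$ only through a bound on $n^{-1}\sum_iy_i^4$.

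Thirdly, the argument for MCEM allows an unknown spatial parameter. Suppose that $H$ depends on $\theta$, that (1) holds uniformly, and that the complete log-density divided by $n$ is $\Lambda$-Lipschitz for each $\mathbf z$. Replace $R$ by the average of this quantity along the chain. The formula for $\xi$ and the rest of the proof are unchanged. The M step then involves $W$, whose computation we do not address.

**Proof of Lemma 4.1.** By (1), the conditional law of one site under $\pi$ has a density with respect to $\lambda_i$ lying in $[e^{-2J},e^{2J}]$. Also $\pi\ge e^{-2Jn}\lambda$. Therefore
$$
\mathsf P(\mathbf x,\mathbf x')\le e^{4Jn}\pi(\mathbf x').\tag{6}
$$
Let $\omega(\mathbf x,\mathbf x')=\pi(\mathbf x)\mathsf P(\mathbf x,\mathbf x')$ be the law of two successive configurations $(X,X')$ at equilibrium. Assigning each clique to one of its sites, we can write
$$
\omega(\mathbf x,\mathbf x')\propto\lambda(\mathbf x)\lambda(\mathbf x')\exp\sum_{j\in S}w_j(\mathbf x,\mathbf x'),\qquad|w_j|\le3J,\tag{7}
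$$
where $w_j$ depends only on the pairs $(x_i,x_i')$ with $i\in N[j]$.

*Step 1: an entropy inequality and its stability.* Given a positive reference law of a pair $(X,X')$ and another law $\nu$, let $D(U\mid V)$ be the $\nu$-average of the relative entropy between the conditional laws of $U$ given $V$ under $\nu$ and under the reference. Write $D(U)$ when there is no conditioning. For $A\ge1$, call the reference law *$A$-factorizing* if, for all $\nu$,
$$
D(X,X')\le A\,[D(X\mid X')+D(X'\mid X)].\tag{8}
$$
By the chain rule, this is equivalent to
$$
D(X)+D(X')\le(2-1/A)\,D(X,X').\tag{9}
$$
Inequality (8) is a block factorization of entropy, as studied by Caputo and Parisi (2021). We need three standard facts.

1. A law under which $X$ and $X'$ are independent is 1-factorizing. Indeed, $D(X)\le D(X\mid X')$ by convexity.

2. If an $A$-factorizing law is multiplied by $e^w$ with $|w|\le u$ and renormalized, it becomes $Ae^{2u}$-factorizing. This is the argument of Holley and Stroock (1987). Let $f$ be the density of $\nu$. Each entropy in (8) is the infimum of the integral of $f\log(f/c)-f+c\ge0$, where $c>0$ ranges over constants, functions of $X'$, or functions of $X$, respectively. In this form (8) is homogeneous in $f$, and the integrals under the two reference laws can be compared directly.

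3. A product of $A$-factorizing laws is $A$-factorizing. For two factors, convexity gives $D(X)\le D(X_1)+D(X_2\mid X_1,X_1')$, and likewise for $X'$. Add these inequalities. Then apply (9) to the first factor and, conditionally on $(X_1,X_1')$, to the second.

*Step 2: blocks.* Let $V\subset S$. Consider all the laws obtained from (7) by freezing the coordinates outside $V$ and deleting some of the terms $w_j$. Let $A(V)$ be the least $A\ge1$ for which they are all $A$-factorizing. Deleting every term that involves $V$ and using facts 1 and 2, we get
$$
A(V)\le e^{6J(\Delta+1)|V|}.\tag{10}
$$
Suppose that $V$ is partitioned into sets $V_a$, and that $s$ of the sets $N[j]$ meet more than one part. Deleting the corresponding terms and using facts 2 and 3, we get $A(V)\le e^{6Js}\max_aA(V_a)$.

When a cube of side $2^{k+1}$ is cut into $2^d$ cubes of side $2^k$, we have $s\le2dr(2^{k+1}+2r)^{d-1}$. Since $d\ge2$, these bounds sum geometrically. Starting from (10) for single sites, we obtain
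$$
A(V)\le\exp(C_1b^{d-1})\tag{11}
$$
whenever $V$ lies in a cube whose side $b$ is a power of two. Here $C_1=C_1(d,r,J)$.

*Step 3: the whole image.* Suppose that $S$ is partitioned into a set $\Gamma$ and blocks $V_a$, in such a way that no $N[j]$ meets two blocks. Let $A\ge\max(2,\max_aA(V_a))$ and $\kappa=6J(\Delta+1)|\Gamma|$. Take $\omega$ as the reference law, and put $U=X_\Gamma$, $U'=X'_\Gamma$.

Given $(U,U')$, the blocks are independent under $\omega$. By fact 3,
$$
D(X,X'\mid U,U')\le A\,[D(X\mid X',U)+D(X'\mid X,U')].
$$
By (7), the $\omega$-law of $U$ given all the other coordinates is within a factor $e^{\pm\kappa}$ of $\lambda_\Gamma$. By averaging, the same holds given any subset of those coordinates. Hence, by convexity,
$$
D(U)\le\mathrm{KL}(\nu_U\,|\,\lambda_\Gamma)+\kappa\le\mathbb E_\nu\,\mathrm{KL}(\nu_{U\mid X'}\,|\,\lambda_\Gamma)+\kappa\le D(U\mid X')+2\kappa .
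$$
In the same way, $D(U'\mid U)\le D(U'\mid X)+2\kappa$. Adding the three bounds and using the chain rule gives
$$
D(X,X')\le A\,[D(X\mid X')+D(X'\mid X)]+4\kappa .
$$
With $\alpha=2-1/A\in[3/2,2)$, this reads
$$
D(X)+D(X')\le\alpha D(X,X')+4\kappa/A.\tag{12}
$$

*Step 4: from entropy to densities.* We use the duality between entropy inequalities and norm inequalities (see Carlen and Cordero-Erausquin 2009). Norms are taken under $\pi$, which is both marginals of $\omega$. For positive functions $f,f'$, let $\nu\propto f(X)f'(X')\,\omega$. Then
$$
\log\omega\big(f(X)f'(X')\big)=\nu(\log f(X))+\nu(\log f'(X'))-D(X,X').
$$
The variational formula for entropy gives $\nu(\log f(X))\le D(X)/\alpha+\log\|f\|_\alpha$, and similarly for $f'$. So (12) implies
$$
\omega\big(f(X)f'(X')\big)\le e^{4\kappa/A}\|f\|_\alpha\|f'\|_\alpha .
$$
Let $\alpha'=\alpha/(\alpha-1)>2$ and $f_t=\mathsf P^t(\mathbf x,\cdot)/\pi$ for $t\ge1$. We have $\pi(f_{t+1}f')=\omega(f_t(X)f'(X'))$. By duality, and then by Hölder's inequality with $\|f_t\|_1=1$,
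$$
\|f_{t+1}\|_{\alpha'}\le e^{4\kappa/A}\|f_t\|_\alpha\le e^{4\kappa/A}\|f_t\|_{\alpha'}^{1-1/A}.
$$
Iterating from (6), we find
$$
\log\|f_t\|_2\le\log\|f_t\|_{\alpha'}\le4\kappa+4Jn\,e^{-(t-1)/A}.
$$
The adjoint $\mathsf P^*$ of $\mathsf P$ in $L^2(\pi)$ is the sweep in the opposite order. Thus $f_t^*=(\mathsf P^*)^t(\mathbf x',\cdot)/\pi$ obeys the same bound. By the Cauchy–Schwarz inequality,
$$
\frac{\mathsf P^{2t}(\mathbf x,\mathbf x')}{\pi(\mathbf x')}=\pi(f_tf_t^*)\le\exp\big(8\kappa+8Jn\,e^{-(t-1)/A}\big).\tag{13}
$$
This bound is uniform in $\mathbf x$, so it persists at all later times.

*Step 5: choice of the blocks.* Let $b$ be the least power of two with $b\ge192\,drJ(\Delta+1)/\varepsilon$. For $0\le s<b$, let $\Gamma_s$ be the set of sites having a coordinate congruent modulo $b$ to one of $s,\dots,s+2r-1$. By averaging, some $s$ satisfies $|\Gamma_s|\le2drn/b$. With $\Gamma=\Gamma_s$ we get $8\kappa\le\varepsilon n/2$.

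The remaining sites form blocks that lie in cubes of side $b$ and are at mutual distance greater than $2r$. No $N[j]$ meets two of them, and (11) allows $A=2\exp(C_1b^{d-1})$. It remains to apply (13) with $t=1+\lceil A\log(16J/\varepsilon)\rceil$ and to set $\tau(\varepsilon)=2t$. $\square$

**Proof of Lemma 4.2.** Let $E$ be the event in the statement. We may assume $P(E)>0$, and we put $I=4Jn-\log P(E)$.

Record the configuration at the end of the first sweep (time 0), and after each later site update (times $s=1,\dots,n(T-1)$). Let $i(s)$ be the site updated at time $s$. Let $\nu$ be the law of this path given $E$, with marginals $\mu_s$. By (6), the relative entropy of $\nu$ with respect to the path law started from $\pi$ is at most $I$.

The laws $\mu_{s-1}$ and $\mu_s$ have the same marginal outside $i(s)$. We may therefore set
$$
\rho_s=\mu_{s-1}\Pi_{i(s)}=\mu_s\Pi_{i(s)},\qquad a_s=\mathrm{KL}(\mu_{s-1}|\rho_s),\qquad b_s=\mathrm{KL}(\mu_s|\rho_s).
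$$
The chain rule along the path and the joint convexity of relative entropy give
$$
\mathrm{KL}(\mu_0|\pi)+\sum_sb_s\le I.
$$
For every law $\mu$ we have $\mathrm{KL}(\mu|\pi)=\mathrm{KL}(\mu|\mu\Pi_i)+\mathrm{KL}(\mu\Pi_i|\pi)$. It follows that
$$
a_s-b_s=\mathrm{KL}(\mu_{s-1}|\pi)-\mathrm{KL}(\mu_s|\pi),
$$
and so $\sum_sa_s\le I$. Put $\delta_s=\|\mu_{s-1}-\rho_s\|_{\ell^1}+\|\mu_s-\rho_s\|_{\ell^1}$. Pinsker's inequality yields $\sum_s\delta_s^2\le8I$.

The function $\chi_i=\Pi_i\psi_i-\psi_i$ depends only on the sites of $N[i]$ and is bounded by $2\|\psi_i\|_\infty$. It has mean zero under $\rho_s$ when $i(s)=i$, and its value changes only at updates in $N[i]$. Let $s(t,j)$ be the time at which site $j$ is updated in sweep $t\ge2$. Then
$$
\big|\mathbb E[\chi_i(\mathbf z(t))\mid E]\big|\le2\|\psi_i\|_\infty\sum_{j\in N[i]}\delta_{s(t,j)} .
$$
Sum over $i$ and $t$, bound the first sweep trivially, and apply the Cauchy–Schwarz inequality. Since the average in the statement exceeds $\varepsilon$ on $E$, we obtain
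$$
\varepsilon\le\frac{2M}T+2M(\Delta+1)\sqrt{\frac{8I}{nT}} .
$$
As $2M/T\le\varepsilon/2$, this gives $I\ge\varepsilon^2nT/(128M^2(\Delta+1)^2)$, which is the claim. $\square$

### 4.2 Convergence of the estimate

Near a phase transition, $\nabla\ell$ need not be Lipschitz uniformly in $n$. We therefore use a notion of approximate stationarity of the kind common in nonsmooth optimization (Davis and Drusvyatskiy 2019). A point $\theta\in\Theta_0$ is called *$\eta$-stationary* if there is $\hat\theta\in\Theta$ such that
$$
|\hat\theta-\theta|\le\eta,\qquad\langle\nabla\ell(\hat\theta),\theta'-\theta\rangle\le\eta\quad\text{for all }\theta'\in\Theta_0 .
$$
For $\eta=0$ this is the usual first-order condition on $\Theta_0$, and $\theta$ is called stationary.

**Theorem 4.2** *In addition to the assumptions of Theorem 4.1, suppose that*

*(iii) $\Theta_0$ is convex, and $\Theta$ is open and contains the closed $\rho$-neighborhood of $\Theta_0$, where $0<\rho\le1$;*

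*(iv) the functions $\phi_i(k,\cdot)$ are continuously differentiable, and $\nabla R(\cdot\mid\mathbf p)$ is $B$-Lipschitz for every $\mathbf p$.*

*Put $D_0=\operatorname{diam}\Theta$ and $C_2=2+BD_0^2/2+(B+2)D_0$, and let $0<\varepsilon<\rho^2$. Then MCEM and GSF have the following properties.*

*(a) If $e_q\le\varepsilon$, then either $\theta^{(q-1)}$ is $C_2\sqrt\varepsilon$-stationary, or $\ell(\theta^{(q)})>\ell(\theta^{(q-1)})+\varepsilon$.*

*(b) Let $T_q=T\ge T^*(\varepsilon)$ for all $q$, and let $N=\lceil M/\varepsilon\rceil$. Except with probability at most $N$ times the bound in (5), the likelihood increases strictly until a $C_2\sqrt\varepsilon$-stationary point is reached, and this takes fewer than $N$ iterations.*

*(c) If $\sum_qh(T_q)<\infty$, then almost surely every limit point $\theta^*$ of $\{\theta^{(q)}\}$ is stationary, and $\ell(\theta^{(q)})\to\ell(\theta^*)$.*

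**Proof.** If $G_q>2\varepsilon$, the second alternative in (a) follows from (4). Suppose that $G_q\le2\varepsilon$, and write $\theta=\theta^{(q-1)}$ and $\hat R=R(\cdot\mid\hat{\mathbf p}^{(q)})$. For $\theta'\in\Theta_0$, a Taylor bound for $\hat R$ at the point $\theta+\sqrt\varepsilon(\theta'-\theta)\in\Theta_0$ gives
$$
\langle\nabla\hat R(\theta),\theta'-\theta\rangle\le(2+BD_0^2/2)\sqrt\varepsilon .
$$
Let $\hat\theta$ minimize $u(x)=\ell(x)-\hat R(x)+|x-\theta|^2$ on the closed ball of radius $\rho$ about $\theta$. Since $e_q\le\varepsilon$, we have $u(x)\ge u(\theta)-\varepsilon+|x-\theta|^2$. Hence $|\hat\theta-\theta|\le\sqrt\varepsilon<\rho$, and $\nabla u(\hat\theta)=0$. Consequently
$$
|\nabla\ell(\hat\theta)-\nabla\hat R(\theta)|\le(B+2)\sqrt\varepsilon,
$$
which proves (a).

Part (b) follows from (a) and (5), because the oscillation of $\ell$ is at most $M$.

In (c), almost surely $e_q\to0$ and $\ell(\theta^{(q)})$ converges. By (a), for every $\eta>0$ the iterates are eventually $\eta$-stationary. We conclude by the continuity of $\nabla\ell$. $\square$

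Thus, away from approximately stationary points, the ascent is exact and its threshold does not depend on the image size. At fixed accuracy and confidence, the run in (b) uses a number of site updates linear in $n$.

The condition $\sum_qh(T_q)<\infty$ requires very fast growth. By Theorem 5.1 below, this is the price of a bound that is uniform over images and initial configurations.

For one fixed image, (5) also gives convergence under the slower schedules of Fort and Moulines (2003). Assume (i)–(iv), $\sum_q1/T_q<\infty$, and that the compact set of stationary values has empty interior. Then $e_q\to0$ almost surely by (5). Suppose that $\ell(\theta^{(q)})$ does not converge. Choose an interval $[u,v]$, $u<v$, that contains no stationary value and lies strictly between its lower and upper limits. By compactness, for small $\varepsilon<v-u$, no $C_2\sqrt\varepsilon$-stationary point has its value in $[u,v]$. By (a), the inequality $\ell(\theta^{(q)})\ge v-\varepsilon$ is eventually preserved by each iteration, which is a contradiction. The limit points are then stationary, as in (c).

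## 5 Illustration and optimality

We consider the two-color Potts model, with $z_i\in\{-1,1\}$ and
$$
H(\mathbf z)=\beta\sum_{i\sim j}\mathbf 1\{z_i\ne z_j\},\qquad Y_i\mid Z_i\sim\mathcal N(\theta Z_i,1),\qquad\Theta=\Theta_0=[0,1].\tag{14}
$$
The data are $y_i=1$ for all $i$. Conditions (1) and (ii) hold with $J=\max(1,\beta\Delta)$ and $M=2$. Put $\bar z(\mathbf p)=n^{-1}\sum_i(p_{i,1}-p_{i,-1})$. Direct computation gives
$$
\theta^{(q)}=\max\{0,\bar z(\hat{\mathbf p}^{(q)})\},\qquad
\ell(\theta)-\ell(0)=\frac1n\log\mathbb E_{P_G}e^{\theta\sum_iZ_i}-\frac{\theta^2}2 .\tag{15}
$$

We use two elementary facts. The sampler is monotone: two chains driven by the same uniform variables preserve the coordinatewise order. Also, suppose that site $i$ has a neighbor, and that $P(z_j(q,t)=1)\le p$ for all $j\in N[i]$ and $t\le T_q$. Then, for both (2) and (3),
$$
\mathbb E\,\hat p^{(q)}_{i,1}\le\Delta p+e^{2-\beta}.\tag{16}
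$$
Indeed, a site whose neighbors all equal $-1$ takes the value 1 with conditional probability at most $e^{2-\beta}$.

**Theorem 5.1** *For each $d\ge2$ there are $\beta,c_0>0$ with the following property. Consider the model (14) on a cube of $\mathbb Z^d$ with $n$ sites and nearest-neighbor edges, even sites being visited before odd sites. For both MCEM and GSF:*

*(a) For every $T\ge1$, an iteration with $T$ sweeps, started from $\theta=c_0h(T)$ and $\mathbf z\equiv-1$, lowers $\ell$ by more than $c_0h(T)/2$ with probability tending to 1 as $n\to\infty$.*

*(b) Suppose that $\sum_qh(T_q)=\infty$. For every $x>0$ there are a cube, a value $\theta^{(0)}$ and deterministic configurations $\mathbf z(q,0)$ such that, with probability at least $1/2$,*
$$
\sum_q\big(\ell(\theta^{(q-1)})-\ell(\theta^{(q)})\big)_+>x.
$$

By (a), a size-independent number of sweeps $T$ that guarantees the tolerance $\varepsilon$ with any fixed positive probability must satisfy
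$$
1+T\ge\exp\big((c_0/2)^{d-1}\varepsilon^{1-d}\big).
$$
So the order of $\log T^*$ and the rate $h(T)$ in Theorem 4.1 are optimal. By (b), its summability condition is necessary for the uniform bound.

**Proof.** The first step adapts the restricted-ensemble argument of Schonmann (1994) to sweeps.

*Step 1: the minus phase survives.* Call a finite set $F\subset\mathbb Z^d$ *solid* if it is connected and has connected complement. Let $\partial F$ be its edge boundary. We use two classical facts. The first is the isoperimetric inequality $|\partial F|\ge2d|F|^{1-1/d}$. The second is that at most $C_d^{\,j}$ solid sets contain a given site and have $|\partial F|=j$ (see Lebowitz and Mazel 1998).

Set $a=1/(64d)$. Fix $\beta$ so large that $e^{2-\beta}\le1/16$ and
$$
\sum_{F\ni0,\ F\text{ solid}}e^{-(\beta-2)|\partial F|}\le a.\tag{17}
$$

Consider the sampler on a cube $V$, with all spins outside $V$ frozen at $-1$. Let $b\ge2$ and $0\le\theta\le1/b$. The *hull* of a cluster of plus spins is the solid set obtained by adding the finite components of its complement. Let $\mathcal R$ be the set of configurations in which every hull has at most $b^d$ sites. Let $\pi^{\mathcal R}$ be the invariant law conditioned on $\mathcal R$.

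For a fixed hull $F$, reversing all spins in $F$ is injective and preserves $\mathcal R$. It removes the disagreements on $\partial F$ and changes no others. Since $2\theta|F|\le|\partial F|$ when $|F|\le b^d$, we get
$$
\pi^{\mathcal R}(F\text{ is a hull})\le e^{-(\beta-1)|\partial F|}.
$$
By (17), $\pi^{\mathcal R}(Z_j=1)\le a$ for every $j$.

An update can leave $\mathcal R$ only by creating a plus spin, which joins at most $2d$ clusters into one whose hull has more than $2db^{d-1}$ boundary edges. Each of these edges is incident to the updated site or lies on the boundary of one of the old hulls. So one old hull has at least $b^{d-1}-1\ge b^{d-1}/2$ boundary edges. By (17), configurations with such a hull have $\pi^{\mathcal R}$-probability at most $|V|e^{-b^{d-1}/2}$.

Start the chain from $\pi^{\mathcal R}$ and kill it when it leaves $\mathcal R$. By invariance, its law is at most $\pi^{\mathcal R}$ after every update. A union bound over the updates shows that the unkilled chain satisfies
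$$
P(z_j(t)=1)\le a+T|V|^2e^{-b^{d-1}/2}\qquad(j\in V,\ t\le T).\tag{18}
$$
By monotonicity, (18) also holds for the chain started from $\mathbf z\equiv-1$.

*Step 2: the M step returns zero.* With the chosen order, $\hat p_{i,1}$ depends only on the initial spins and the uniform variables within distance $2T+1$ of $i$. Let $V$ be the cube of side $4T+5$ centered at $i$. If $V\subset S$, we may compute the law of $\hat p_{i,1}$ with the sampler of Step 1.

Take $b=1/(c_0h(T))$. Choose $c_0$ so small that, for every $T\ge1$, we have $b\ge4$ and the last term in (18) is at most $a$. This is possible because $e^{-b^{d-1}/2}=(1+T)^{-c_0^{1-d}/2}$. Then (16), with $\Delta=2d$, gives $\mathbb E\hat p_{i,1}\le1/8$ for all but $o(n)$ sites.

Thus $\mathbb E\bar z(\hat{\mathbf p})\le-3/4+o(1)$. The variance of $\bar z(\hat{\mathbf p})$ tends to zero, by the finite range of dependence. By (15), the new parameter is 0 with probability tending to 1, uniformly in $\theta\in[0,c_0h(T)]$.

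*Step 3: the loss of likelihood.* Under $P_G$, all spins on the inner boundary of $S$ equal 1 with probability at least $\exp(-O(n^{1-1/d}))$. Given this event, each spin has mean at least $1-2a\ge3/4$. This follows from Step 1 with $\theta=0$ and $b$ large, after a change of sign. Jensen's inequality in (15) gives, uniformly for $0\le\theta\le1/4$,
$$
\ell(\theta)-\ell(0)\ge\tfrac34\theta-\tfrac12\theta^2-o(1)\ge\tfrac58\theta-o(1).\tag{19}
$$
Together with Step 2, this proves (a).

*Step 4: repeated losses.* Suppose that $\theta^{(q-1)}=0$. If $\mathbf z(q,0)\equiv1$, then $\bar z(\hat{\mathbf p}^{(q)})$ converges in probability to a constant $\sigma$ as $n\to\infty$, by the finite range of dependence and periodicity. By symmetry the limit from $\mathbf z(q,0)\equiv-1$ is $-\sigma$, so $\sigma\ge3/4$ by Step 2.

Now let $\mathbf z(q,0)$ equal 1 on a slab occupying a fraction $(1+u)/2$ of the cube, and $-1$ elsewhere. The limit becomes $u\sigma$. Choose $u\in(0,1)$ with $u\sigma=\frac34c_0h(T_{q+1})$. With probability tending to 1,
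$$
\tfrac12c_0h(T_{q+1})\le\theta^{(q)}\le c_0h(T_{q+1}).
$$
Take $\mathbf z(q+1,0)\equiv-1$. By Step 2 and (19), with probability tending to 1, iteration $q+1$ returns to 0 and loses at least $c_0h(T_{q+1})/4$.

The series $\sum h(T_q)$ diverges along the even or along the odd indices. We place the losses at those indices, taking $\theta^{(0)}=0$ in the first case and $\theta^{(0)}=c_0h(T_1)$ in the second. Fix enough iterations for the guaranteed losses to exceed $x$, and let $n\to\infty$. This proves (b). $\square$

In Step 2 the simulated mean spin is below $-1/2$ with high probability, whereas the exact conditional mean is nonnegative. So no size-independent number of sweeps makes the E step accurate, and Theorem 4.1 cannot be obtained by comparing an MCEM iteration with an EM iteration.

The same model shows how far condition (i) can be relaxed. A family of graphs is *hyperfinite* if, for every $\gamma>0$, there is $k$ such that each member, with $n$ sites, can be cut into components of at most $k$ sites by deleting at most $\gamma n$ sites. Planar graphs form such a family (Lipton and Tarjan 1980).

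**Theorem 5.2** *Let $\mathcal F$ be a family of finite graphs with degrees at most $\Delta$, closed under taking induced subgraphs.*

*(a) Suppose that $\mathcal F$ is hyperfinite. Then Theorem 4.1(a) holds on its members under (1) and (ii), with a threshold $T^*$ depending only on $\varepsilon$, $J$, $M$ and $\mathcal F$.*

*(b) Suppose that $\mathcal F$ is not hyperfinite. Then there is $\beta$ such that, for every $T$, some graph in $\mathcal F$ and some visiting order have the following property. In the model (14), an MCEM or GSF iteration with $T$ sweeps, started from $\theta=1/2$ and $\mathbf z\equiv-1$, lowers $\ell$ by at least $1/4$ with probability at least $3/4$.*

**Proof.** (a) Condition (i) was used only for (11) and for the choice of the blocks in Lemma 4.1. Delete a set $\Gamma_0$ of at most $\gamma n$ sites, leaving components of at most $k$ sites. Let $\Gamma=\bigcup_{j\in\Gamma_0}N[j]$, and take as blocks these components with $\Gamma$ removed.

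No $N[j]$ meets two blocks. By (10) we may take $A=2e^{6J(\Delta+1)k}$, and we have $\kappa\le6J(\Delta+1)^2\gamma n$. For small enough $\gamma$, (13) gives the inequality of Lemma 4.1 with $\tau$ depending only on $\varepsilon$, $J$ and $\mathcal F$. The proof of Theorem 4.1(a) then applies.

(b) We claim that there is $\gamma>0$ such that, for every $k$, some nonempty graph in $\mathcal F$ satisfies
$$
|\partial F|\ge\gamma|F|\qquad\text{whenever }|F|\le k.\tag{20}
$$
Otherwise, for each $\gamma$ there would be $k$ such that every nonempty member contains a set $F$ with $|F|\le k$ and $|\partial F|<\gamma|F|$. We could set $F$ aside, delete its outside neighbors, and repeat in the remaining induced subgraph. At most $\gamma n$ sites would be deleted, and $\mathcal F$ would be hyperfinite.

At most $\Delta^{2u}$ connected sets of $u$ sites contain a given site. Fix $\beta$ such that
$$
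e^{2-\beta}\le\frac1{16},\qquad\sum_{u\ge1}\Delta^{2u}e^{-(\beta\gamma-1)u}\le\frac1{16\Delta}.
$$
Given $T$, choose $k\ge16$ larger than the size of any ball of radius $(\Delta+1)T+2$, and take a graph satisfying (20). Color it properly with $\Delta+1$ colors, and visit the color classes in turn.

The spins in $N[i]$ during the first $T$ sweeps are then unaffected if we freeze at $-1$ all sites outside the ball $V$ of that radius about $i$. Under the invariant law of this restricted sampler, a connected set $F\subset V$ is a plus cluster with probability at most
$$
e^{-\beta|\partial F|+|F|}\le e^{-(\beta\gamma-1)|F|},
$$
as is seen by reversing its spins. So each spin equals 1 with probability at most $1/(16\Delta)$. By monotonicity, the same bound holds along the chain started from $\mathbf z\equiv-1$.

By (20), every site has a neighbor, so (16) gives $\mathbb E\hat p_{i,1}\le1/8$ for all $i$. By Markov's inequality and (15), the new parameter is 0 with probability at least $3/4$.

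Finally, (20) shows that every component has more than $k$ sites. Keeping only the edges of a spanning forest gives $W\le2^{n/k}(1+e^{-\beta})^n\le e^{n/8}$. Retaining only the configuration $\mathbf z\equiv1$ in (15), we obtain
$$
\ell(1/2)-\ell(0)\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14 .\qquad\square
$$

## 6 Conclusion

For lattice fields with bounded finite-range interactions and a Lipschitz observation model on a bounded parameter set, MCEM and GSF satisfy the EM ascent inequality up to $\varepsilon$ per pixel without the sampler having mixed. At low temperature, the worst-case number of sweeps is $\exp(\Theta(\varepsilon^{1-d}))$, uniformly in the size of the image. On more general bounded-degree graphs, hyperfiniteness is the property that decides whether a size-independent threshold exists.

Our constants are large and are not intended as practical settings. The lower bounds use unfavorable data and initial configurations. In particular, Theorem 5.1(b) restarts the sampler at each iteration, and it leaves open whether slower schedules give a uniform bound when the chain is always continued.

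## References

Caffo, B., W. Jank and G. Jones (2005). Ascent-based Monte Carlo expectation-maximization. *J. Roy. Statist. Soc. B* 67.

Caputo, P. and D. Parisi (2021). Block factorization of the relative entropy via spatial mixing. *Comm. Math. Phys.* 388.

Carlen, E. and D. Cordero-Erausquin (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.* 19.

Celeux, G., F. Forbes and N. Peyrard (2003). EM procedures using mean field-like approximations for Markov model-based image segmentation. *Pattern Recognition* 36.

Chan, K. and J. Ledolter (1995). Monte Carlo EM estimation for time series models involving counts. *J. Amer. Statist. Assoc.* 90.

Comer, M. and E. Delp (2000). The EM/MPM algorithm for segmentation of textured images: analysis and further experimental results. *IEEE Trans. Image Process.* 9.

Davis, D. and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.

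Dempster, A., N. Laird and D. Rubin (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B* 39.

Domke, J. (2015). Maximum likelihood learning with arbitrary treewidth via fast-mixing parameter sets. arXiv:1509.08992.

Forbes, F. and G. Fort (2007). Combining Monte Carlo and mean-field-like methods for inference in hidden Markov random fields. *IEEE Trans. Image Process.* 16.

Fort, G. and E. Moulines (2003). Convergence of the Monte Carlo expectation maximization for curved exponential families. *Ann. Statist.* 31.

Holley, R. (1971). Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.* 23.

Holley, R. and D. Stroock (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Statist. Phys.* 46.

Lebowitz, J. and A. Mazel (1998). Improved Peierls argument for high-dimensional Ising models. *J. Statist. Phys.* 90.

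Lipton, R. and R. Tarjan (1980). Applications of a planar separator theorem. *SIAM J. Comput.* 9.

Liu, K., S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

Martinelli, F. (1999). Lectures on Glauber dynamics for discrete spin models. *Lecture Notes in Math.* 1717.

Neal, R. and G. Hinton (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*.

Neath, R. (2013). On convergence properties of the Monte Carlo EM algorithm. *IMS Collections* 10. arXiv:1206.4768.

Peyrard, N. (2001). Convergence of MCEM and related algorithms for hidden Markov random field. INRIA Research Report 4146.

Rabbat, M., M. Figueiredo and R. Nowak (2008). Network inference from co-occurrences. *IEEE Trans. Inform. Theory* 54.

Schonmann, R. (1994). Slow droplet-driven relaxation of stochastic Ising models in the vicinity of the phase coexistence region. *Comm. Math. Phys.* 161.

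Wei, G. and M. Tanner (1990). A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *J. Amer. Statist. Assoc.* 85.

Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* 11.
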